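\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Lu}{L_{\mathrm{u}}}
\newcommand{\Ld}{L_{\mathrm{db}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\OT}{OT}
\allowdisplaybreaks

\title{What If the Servers Collude?\\ The Leakage Region of Private Counterfactual Retrieval for High-Dimensional I.I.D.\ Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private counterfactual retrieval (PCR), a rejected user looks for the nearest of $M$ accepted samples held by an institution. Information-theoretic PCR schemes rely on servers that do not collude, although these servers act for a single institution. We ask what is possible when they do collude. We consider i.i.d.\ features on fixed finite alphabets, any additive distance, $M\to\infty$, and dimension $d\gg\log M$. First, we characterize the optimal trade-off between the mutual information leaked about the user and about the database. The converse allows any number of rounds and error probability $M^{-\omega(1)}$, and a one-round zero-error scheme matches it. For the squared distance and uniform user features, the leaked fraction of the user's vector and the leaked fraction of the \emph{entire} database must asymptotically sum to at least one, and every split is achievable. Second, for error probability $M^{-\beta}$, we determine when the database can leak a vanishing fraction of its content, and we find the whole trade-off if $d\ge M^{1-o(1)}$. Third, we find the trade-off for counterfactuals that are guaranteed to be within a constant factor of the nearest one. Finally, for zero error and the squared distance, we give a finite-length converse that requires only that the user be independent of the database.
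\end{abstract}

\section{Introduction}
A counterfactual explanation tells a rejected applicant how to obtain a favorable decision. Meel, Nomeir, Dissanayake, Dutta and Ulukus \cite{pcr} introduced private counterfactual retrieval (PCR), where the explanation is the accepted sample closest to the user's feature vector. Their schemes hide this vector perfectly from each server, and aim to leak as little as possible about the database.

These guarantees rest on non-collusion. In the schemes of \cite{pcr}, two servers that compare their queries recover the user's vector. This is a serious concern, since the servers store the records of the very institution from which the user is hiding. A perfectly private protocol is not expected to survive collusion \cite{cgks}, but one may hope for a good compromise. For instance, can the parties interact cleverly, so that the user gives up only half of their information and the institution only one percent of its database?

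We show that they cannot, for exact retrieval from high-dimensional uniform data. A user who keeps half of their information forces the institution to reveal half of its entire database. This is a special case of a formula for the optimal trade-off.

\paragraph{Related Works:}
Without collusion, the leakage problem can be solved by symmetric private information retrieval (SPIR) \cite{gikm} on the table of answers to all possible queries. With the recent two-server SPIR of Ball, Podolskii and Prior \cite{bpp}, the communication per output bit is quasi-polynomial in the length of the user's vector. For a single server, \cite{wpir} characterizes the trade-off between download and user leakage when the desired index is already known to the user.

The closest converses concern the asymmetric communication complexity \cite{mnsw} of nearest neighbor search \cite{bor,br,liu,patrascu}. They are dichotomies with unspecified constants: either the user sends a small constant fraction of $d$ bits, or the database holder sends a number of bits polynomial in $M$. If the user sends nothing, $\Omega(Md)$ bits are needed \cite{herold}. We determine the whole boundary with its constants, and we bound information, which can be much smaller than communication.

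For a single pair of binary vectors, Ahlswede, El Gamal and Pang \cite{aep} showed that two sets at constant Hamming distance have sizes with product at most $2^d$. Rao and Yehudayoff \cite{ry} proved an anti-concentration version, and a $(1-\delta)d$ communication bound for exact Gap-Hamming. Compression for similarity queries and inner products is studied in \cite{ayz,icw,op}, without interaction. With unlimited interaction, optimal rates generally require infinitely many messages \cite{maishwar}.

We borrow several ideas. Exposing two vectors in opposite orders appears in \cite{ry}, and in the converse of Csisz\'ar and K\"orner \cite{ck}. Planting a weak correlation to force an error is the approach of Chakrabarti and Regev \cite{cr}. Describing a symbol by a random set containing it is familiar from coding for computing \cite{or}, and transport costs arise in \cite{ayz}. Our main tool turns the opposite orders into an explicit coupling (Lemma~\ref{lem:coupling}).

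\paragraph{Our Contributions:}
The first three items assume i.i.d.\ features on fixed finite alphabets, an additive distance, $M\to\infty$ and $\log M=o(d)$.
\begin{itemize}
\item We find the leakage region of PCR under collusion, for zero or negligible error (Theorem~\ref{thm:exact}). With two servers, it is attained while also keeping the user perfectly private from each individual server. This also gives the asymmetric communication complexity of exact nearest neighbor search to first order (Corollary~\ref{cor:law}).
\item For error probability $M^{-\beta}$, we find the user leakage below which a constant fraction of the database must leak. If $d\ge M^{1-o(1)}$, we find the whole region (Theorem~\ref{thm:error}).
\item We find the region for zero-error approximate retrieval (Theorem~\ref{thm:approx}).
\item For zero error and the squared distance, we prove a finite-length converse that allows correlated features and samples (Theorem~\ref{thm:free}).
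\end{itemize}

Section~\ref{sec:form} gives the model. Sections~\ref{sec:exact} and~\ref{sec:relax} state the regions and describe the schemes, and Section~\ref{sec:conv} proves the converses. Section~\ref{sec:free} treats correlated data, Section~\ref{sec:act} treats actionability, and Section~\ref{sec:concl} concludes.

\paragraph{Notations:} We write $[n]=\{1,\ldots,n\}$ and $[0:R]=\{0,\ldots,R\}$. The entries of $x$ before and after position $j$ are $x_{<j}$ and $x_{>j}$. Information is in nats, $\KL$ is relative entropy, and $h_2$ is binary entropy. The joint type of several sequences is their empirical joint distribution.

\section{Problem Formulation}\label{sec:form}
Fix finite alphabets $\cX,\cY$, distributions $P_X,P_Y$ of full support, and a cost $c:\cX\times\cY\to[0,\infty)$. The user holds $x\sim P_X^d$. Independently, the institution holds $\cD=(y_1,\ldots,y_M)$, with independent samples $y_i\sim P_Y^d$. The distance is
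\begin{align}
\dist(x,y_i)=\sum_{j=1}^d c(x_j,y_{ij}).
\end{align}
The basic setting of \cite{pcr} has $\cX=\cY=[0:R]$ and $c(a,b)=(a-b)^2$. For $(X,Y)\sim P_X\times P_Y$, let $\bar c=\E\,c(X,Y)$ and $\sigma^2=\E\Var(c(X,Y)|X)$. We assume $\sigma>0$, since otherwise all samples are equally close.

\paragraph{Collusion setting:} The institution sees everything that its servers see. A scheme is therefore a two-party protocol with finitely many discrete messages. We place no bound on its rounds, communication, randomness or computation. Both parties follow the protocol. Let $\Pi$ be the transcript, including any public randomness. The user outputs an index $\hat\theta$, and we measure
\begin{align}
&[\text{Error}] & P_e&=\Pr\big[\dist(x,y_{\hat\theta})>\min_i\dist(x,y_i)\big],\\
&[\text{User Leakage}] & \Lu&=I(x;\Pi|\cD),\\
&[\text{Database Leakage}] & \Ld&=I(\cD;\Pi|x).
\end{align}
The last quantity is the leakage measure of \cite{pcr}. The probability of a transcript given the inputs is a function of $x$ times a function of $\cD$. Hence $x$ and $\cD$ remain independent given $\Pi$, and
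\begin{align}\label{eq:rect}
\Lu=I(x;\Pi),\qquad \Ld=I(\cD;\Pi).
\end{align}

Except in Section~\ref{sec:free}, we fix an arbitrary sequence of sizes $(d,M)$ with
\begin{align}\label{eq:regime}
M\to\infty,\qquad \ln M=o(d).
\end{align}
A pair $(\rho,r)$ is \emph{achievable} under a decodability requirement if there are schemes meeting it with $\limsup\Lu/d\le\rho$ and $\limsup\Ld/(Md)\le r$. Table~\ref{tab:summary} lists the regions we find.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
Requirement & Lower bound on $r$ & Shown to be tight\\
\hline
$P_e=0$ or $P_e=M^{-\omega(1)}$ & $r^*(\rho)$ in \eqref{eq:rstar} & always\\
\hline
$P_e\le M^{-\beta+o(1)}$ & $r_\beta(\rho)$ in \eqref{eq:rbeta} & if $d\ge M^{1-o(1)}$ or $r_\beta(\rho)=0$\\
\hline
factor $C$, with probability one & $\tilde r_C(\rho)$ in \eqref{eq:rC} & always\\
\hline
\end{tabular}
\caption{Database leakage rate $r$ at user leakage rate $\rho$, in the regime \eqref{eq:regime}.}
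\label{tab:summary}
\end{table}

The next definition describes what the parties know about one feature after the protocol.

\begin{definition}[Admissible pair]
A random pair $(p,q)$ of distributions on $\cX$ and $\cY$ is $\rho$-admissible if
\begin{align}
\E\,p=P_X,\qquad \E[q|p]=P_Y,\qquad \E\KL(p\|P_X)\le\rho.
\end{align}
\end{definition}
The laws of such pairs form a weakly compact set, so the minima below are attained.

Define the score $s(a,b)=(\E\,c(a,Y)-c(a,b))/\sigma$ and $S(x,y_i)=\sum_j s(x_j,y_{ij})$. The nearest sample is the one with the largest score. Also, $\E\,s(a,Y)=0$ for every $a$, and $\E\,s(X,Y)^2=1$. A distribution in an argument of $s$ denotes averaging over that argument. Put
\begin{align}
s_{p,q}(a,b)=s(a,b)-s(p,b)-s(a,q)+s(p,q).
\end{align}
This has mean zero over $a\sim p$ for every $b$, and over $b\sim q$ for every $a$. Therefore, for independent $a,a'\sim p$ and $b,b'\sim q$,
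\begin{align}
J(p,q):=\E\,s_{p,q}(a,b)^2&=\E[s(a,b)s_{p,q}(a,b)]\label{eq:J1}\\
&=\frac{1}{4\sigma^2}\E\big(c(a,b)-c(a,b')-c(a',b)+c(a',b')\big)^2.\label{eq:J2}
\end{align}
Finally, set
\begin{align}
t=\sqrt{2d\ln M},\qquad \lambda=t/d,
\end{align}
so that $\lambda\to0$ and $\lambda^2d=2\ln M$. We use the following standard consequence of Kolmogorov's exponential inequalities \cite[Sec.~5.2]{stout}.

\begin{lemma}[Moderate deviations]\label{lem:md}
Let $\zeta_1,\ldots,\zeta_d$ be independent, centered and bounded by a fixed constant. Fix $z,v>0$. If $\sum_j\Var\zeta_j\le vd$, then $\Pr[\sum_j\zeta_j\ge zt]\le M^{-z^2/v+o(1)}$. If $\sum_j\Var\zeta_j\ge vd$, then this probability is at least $M^{-z^2/v-o(1)}$. The $o(1)$ terms are uniform over the laws of the $\zeta_j$.
\end{lemma}

\section{Exact PCR Under Collusion}\label{sec:exact}
For a nonempty $A\subseteq\cX$, call $b,b'\in\cY$ \emph{$A$-equivalent} if $c(a,b)-c(a,b')$ is the same for all $a\in A$. Let $h(A)$ be the entropy of the $A$-equivalence class of $Y$.

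\begin{theorem}\label{thm:exact}
In the i.i.d.\ model with \eqref{eq:regime}, the pair $(\rho,r)$ is achievable with $P_e=M^{-\omega(1)}$ if and only if
\begin{align}\label{eq:rstar}
r\ge r^*(\rho):=\min\big\{\E\,h(A):\ X\in A\text{ almost surely},\ I(X;A)\le\rho\big\},
\end{align}
where $A$ ranges over random subsets of $\cX$. Every such pair is achievable in one round with $P_e=0$. With two servers, each server's query can in addition be made independent of $x$.
\end{theorem}

\begin{corollary}\label{cor:law}
Assume \eqref{eq:regime}. Let $\cX=\cY=[0:R]$, let $c(a,b)=(a-b)^k$ for an even $k\ge2$, and let $P_X$ be uniform. Every scheme with $P_e=M^{-\omega(1)}$ satisfies
\begin{align}\label{eq:law}
\frac{\Lu}{H(x)}+\frac{\Ld}{H(\cD)}\ge 1-o(1),
\end{align}
and every split is achievable. In particular, if a nearest neighbor protocol has worst-case error $M^{-\omega(1)}$, and the two parties send at most $n_{\mathrm u}$ and $n_{\mathrm{db}}$ bits, then
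\begin{align}\label{eq:cc}
n_{\mathrm u}+\frac{n_{\mathrm{db}}}{M}\ge(1-o(1))\,d\log_2(R+1).
\end{align}
Deterministic protocols attain every split in \eqref{eq:cc}.
\end{corollary}

\begin{proof}
For $a\ne a'$, the difference $c(a,b)-c(a',b)$ is strictly monotone in $b$. Thus $h(A)=H(Y)$ if $|A|\ge2$, while $h(A)=0$ for singletons. Since $X$ is uniform, $H(X|A)\le\Pr[|A|\ge2]\,H(X)$, and so
\begin{align}\label{eq:erase}
\Pr[|A|\ge2]\ge 1-\rho/H(X).
\end{align}
Theorem~\ref{thm:exact}, applied along subsequences, gives \eqref{eq:law}. A party leaks at most as many bits as it sends, so uniform inputs give \eqref{eq:cc}. To attain both bounds, the user sends the first $\lfloor\alpha d\rfloor$ features, for any $\alpha\in[0,1]$. For each sample, the institution returns the distance on these features, together with the remaining features.
\end{proof}

\subsection{The Set-PCR Scheme}
We prove achievability in Theorem~\ref{thm:exact}. Take an optimal channel $P_{A|X}$ in \eqref{eq:rstar}. The user draws $A_j\sim P_{A|X}(\cdot|x_j)$ independently for $j\in[d]$, and sends these sets. For each $i\in[M]$, the institution returns the $A_j$-equivalence class of $y_{ij}$ for all $j$, and the joint type of $(A_j,y_{ij})_{j\in[d]}$.

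Let $a_j$ be the first element of $A_j$ in a fixed order. Then
\begin{align}
\dist(x,y_i)=\sum_j c(a_j,y_{ij})+\sum_j\big(c(x_j,y_{ij})-c(a_j,y_{ij})\big).
\end{align}
The type determines the first sum. Since $x_j,a_j\in A_j$, the classes determine the second. The user thus finds the nearest sample without error.

\paragraph{Leakage:} We have $\Lu=d\,I(X;A)$. Moreover, $\Ld$ is at most the entropy of the answer given the query, which is at most $Md\,\E h(A)+O(M\ln d)$.

\paragraph{Perfect Privacy Without Collusion:} Let $e$ be the vector of indicators $\mathbf 1[A_j=A]$, indexed by $(j,A)$. Over a prime field of size greater than $\max\{d,|\cY|\}$, the class labels and type counts form a linear function $\Lambda_{\cD}(e)$. We mask as in \cite{pcr}. Let $\alpha_1,\alpha_2$ be distinct and nonzero. Server $n$ receives $e+\alpha_nZ$ and returns $\Lambda_{\cD}(e+\alpha_nZ)+\alpha_nZ'$, where the uniform vectors $Z$ and $Z'$ belong to the user and to the servers, respectively.

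Each query is uniform. The two queries together are equivalent to $(e,Z)$. The two answers are equivalent to $\Lambda_{\cD}(e)$ and the independent uniform vector $\Lambda_{\cD}(Z)+Z'$. Hence both leakages are unchanged.

\paragraph{Communication Cost:} The upload is $O(d)$ symbols and the download is $O(Md)$ symbols.

\begin{remark}
Baseline PCR and Diff-PCR \cite{pcr} have $\Ld=O(M\ln d)$ for fixed $R$, and disclose $x$ to colluding servers. Corollary~\ref{cor:law} shows that this is unavoidable in its setting. Any exact scheme with $\Ld=o(Md)$ discloses all but a vanishing fraction of $x$ under collusion.
\end{remark}

\section{Relaxed PCR Under Collusion}\label{sec:relax}
We first allow a polynomially small probability of error.

\begin{theorem}\label{thm:error}
In the i.i.d.\ model with \eqref{eq:regime}, fix $\beta>0$ and require $P_e\le M^{-\beta+o(1)}$. Every achievable pair satisfies
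\begin{align}\label{eq:rbeta}
r\ge r_\beta(\rho):=\min\Big\{\E\KL(q\|P_Y):\ (p,q)\text{ is $\rho$-admissible},\ \E J(p,q)\le\frac1{1+\beta}\Big\}.
\end{align}
The pair $(\rho,r_\beta(\rho))$ is achievable if $d\ge M^{1-o(1)}$, or if $r_\beta(\rho)=0$. In particular, throughout \eqref{eq:regime}, the pair $(\rho,0)$ is achievable if and only if $r_\beta(\rho)=0$.
\end{theorem}

We may instead ask for a counterfactual that is guaranteed to be nearly the closest. Let $\OT(p,q)$ be the minimum of $\E\,c(a,b)$ over all couplings of $p$ and $q$. It is continuous in $(p,q)$.

\begin{theorem}\label{thm:approx}
In the i.i.d.\ model with \eqref{eq:regime}, fix $C>1$ and require $\dist(x,y_{\hat\theta})\le C\min_i\dist(x,y_i)$ with probability one. Then $(\rho,r)$ is achievable if and only if
\begin{align}\label{eq:rC}
r\ge\tilde r_C(\rho):=\min\big\{\E\KL(q\|P_Y):\ (p,q)\text{ is $\rho$-admissible},\ \E\OT(p,q)\ge\bar c/C\big\}.
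\end{align}
\end{theorem}

\subsection{Two-Phase Schemes}
Start from an optimal pair in \eqref{eq:rbeta} or \eqref{eq:rC}. With a small probability $\eta$, replace it by $(\delta_X,P_Y)$, where $\delta_X$ is the point mass at $X\sim P_X$. The latter pair has $J=0$ and $\E\OT=\bar c$. The last constraint thus becomes strict, and $\rho$ grows by at most $\eta H(X)$.

Next, partition the two probability simplices into finitely many small convex cells. Replace $p$ by its mean given its cell, and $q$ by its mean given both cells. By Jensen's inequality, admissibility is preserved and $\E\KL(q\|P_Y)$ does not grow. For small enough cells, the last constraint stays strict. Both steps preserve the property $q\equiv P_Y$, if it holds. Since we may let $\eta\to0$ slowly, it suffices to treat finitely supported pairs with a strict constraint.

\paragraph{Phase 1:} Put $U=p$ and $V=q$. Given these, draw $X\sim p$ and $Y\sim q$ independently. By admissibility, the joint law is $P_XP_{U|X}P_YP_{V|U,Y}$. The user sends $U_j\sim P_{U|X}(\cdot|x_j)$ for all $j$. The institution sends $V_{ij}\sim P_{V|U,Y}(\cdot|U_j,y_{ij})$ for all $i,j$, all draws being independent. For each $i$, it also sends the joint type of $(U_j,V_{ij},y_{ij})_{j\in[d]}$. This phase leaks $d\,\E\KL(p\|P_X)$ about the user, and at most $Md\,\E\KL(q\|P_Y)+O(M\ln d)$ about the database.

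\paragraph{Phase 2 for Theorem~\ref{thm:error}:} Write $S(x,y_i)=\hat S_i+N_i$, where
\begin{align}
N_i=\sum_j s_{U_j,V_{ij}}(x_j,y_{ij}),\qquad
\hat S_i=\sum_j\big(s(U_j,y_{ij})+s(x_j,V_{ij})-s(U_j,V_{ij})\big).
\end{align}
The user can compute $\hat S_i$. Both sums have i.i.d.\ centered terms, and those of $N_i$ have variance $\E J$. Choose $v>\E J$ and $\delta\in(0,1/2)$ with $(1-2\delta)^2/v>1+\beta$. The user requests all samples with $\hat S_i\ge\delta t$, and outputs the nearest of them.

By Hoeffding's inequality, each sample is requested with probability $M^{-\Omega(1)}$. The samples returned therefore leak $o(Md)$. The request has entropy at most $Mh_2(M^{-\Omega(1)})=M^{1-\Omega(1)}$, which is $o(d)$ if $d\ge M^{1-o(1)}$. If $r_\beta(\rho)=0$, then $q\equiv P_Y$ and $\hat S_i=\sum_j s(U_j,y_{ij})$. In that case the institution forms the list itself, so no request and no extra condition on $d$ is needed.

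An error requires that some $N_i\ge(1-2\delta)t$, or that $\max_iS(x,y_i)<(1-\delta)t$. By Lemma~\ref{lem:md} and a union bound, the first event has probability $o(M^{-\beta})$. For the second, $x$ satisfies $\sum_j\E_Y s(x_j,Y)^2\ge(1-\delta)d$ except with probability $e^{-\Omega(d)}$. Given such an $x$, the samples independently reach $(1-\delta)t$ with probability at least $M^{-1+\delta-o(1)}$. Hence $P_e\le o(M^{-\beta})+e^{-\Omega(d)}+\exp(-M^{\delta-o(1)})$, which is eventually below $M^{-\beta}$.

\paragraph{Phase 2 for Theorem~\ref{thm:approx}:} For each $i$, group the positions $j$ by the value of $(U_j,V_{ij})$. The user knows the types of $x$ and of $y_i$ on each group. Let $\ell_i$ be the sum, over groups, of the group size times $\OT$ of these two types. Then $\dist(x,y_i)\ge\ell_i$ always holds.

The institution sends $y_1$. If $\dist(x,y_1)\le C\min_i\ell_i$, the user outputs $1$. Otherwise, the user sends $x$ and the institution returns the nearest index. The output is always valid. For fixed $\delta>0$, concentration of types gives $\dist(x,y_1)\le(\bar c+\delta)d$ and $\min_i\ell_i\ge(\E\OT-\delta)d$, except with probability $Me^{-\Omega(d)}=o(1)$. Since $C\,\E\OT>\bar c$, the user sends $x$ with vanishing probability. This phase leaks $o(d)$ about the user and $o(Md)$ about the database.

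\paragraph{Illustrative Example:} Take uniform binary features and the Hamming distance. For $p=(\epsilon,1-\epsilon)$, we have $J(p,P_Y)=4\epsilon(1-\epsilon)$ and
\begin{align}
\KL(p\|P_X)=\ln2-h_2(\epsilon)=\sum_{k\ge1}\frac{(1-J(p,P_Y))^k}{2k(2k-1)},
\end{align}
which is convex and decreasing in $J$. Hence $(\rho,0)$ is achievable in Theorem~\ref{thm:error} if and only if
\begin{align}
\rho\ge\ln2-h_2\Big(\tfrac12-\tfrac12\sqrt{\beta/(1+\beta)}\Big).
\end{align}
To protect the database, the user must give up about $40\%$ of their information at error $M^{-1}$, about $84\%$ at error $M^{-10}$, and asymptotically all of it at zero error.

\section{Converse Proofs}\label{sec:conv}
Suppose that the transcript leaves both $x$ and a typical sample uncertain in the same features. We will correlate the two vectors, without changing either marginal, until that sample is closer than the retrieved one. The difficulty is that the transcript can create arbitrary dependence among the features. The next lemma handles this by reading one vector forwards and the other backwards.

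\subsection{A Coupling in Opposite Orders}
\begin{lemma}\label{lem:coupling}
Under $P$, let $x\in\cX^d$ and $z\in\cY^d$ be independent, with arbitrary laws. Let $p_j$ be the law of $x_j$ given $x_{<j}$, and $q_j$ the law of $z_j$ given $z_{>j}$. For each $(p,q)$, let $k_{p,q}$ be the density of some coupling of $p$ and $q$ with respect to $p\times q$. Define $Q$ by
\begin{align}
\frac{dQ}{dP}=\prod_{j=1}^d k_{p_j,q_j}(x_j,z_j).
\end{align}
Then the following hold.
\begin{enumerate}
\item[(a)] $Q$ is a probability measure under which $x$ and $z$ have the same marginal laws as under $P$.
\item[(b)] Under $Q$, given $(z,x_{<j})$, the symbol $x_j$ equals $a$ with probability $p_j(a)k_{p_j,q_j}(a,z_j)$.
\item[(c)] For every $j$ and $f$, we have $\E_Qf(x_j,z_j)=\E_P[f(x_j,z_j)k_{p_j,q_j}(x_j,z_j)]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Factor $m$ depends only on $(x_{\le m},z_{\ge m})$. Average under $P$ over $x_d,x_{d-1},\ldots$, in this order. When we reach $x_m$, factor $m$ is the only remaining factor that involves it. The law of $x_m$ given $(x_{<m},z)$ is $p_m$, so this factor averages to one. Thus $(x_{\le j},z)$ has density $\prod_{m\le j}k_{p_m,q_m}(x_m,z_m)$. This gives (b), and $j=0$ gives (a) for $z$. The argument for $x$ is symmetric.

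For (c), average the last density over $z_1,\ldots,z_{j-1}$, in this order. When we reach $z_m$, it occurs only in factor $m$, and its law given $(x_{\le j},z_{>m})$ is $q_m$. This factor again averages to one. Only factor $j$ remains.
\end{proof}

\subsection{Reduction to One Feature}\label{sec:reduce}
Extend any scheme by two messages: the user announces $\hat\theta$, and the institution returns $y_{\hat\theta}$. Call the extended transcript $T$. It is still the transcript of a protocol, so $x$ and $\cD$ are independent given $T$. By \eqref{eq:rect},
\begin{align}\label{eq:ext}
I(x;T)=I(x;T|\cD)\le\Lu+\ln M,\qquad I(\cD;T)\le\Ld+\ln M+d\ln|\cY|.
\end{align}
Let $K$ be uniform on $[M]$ and independent of everything else. Put $W=(T,K)$ and $z=y_K$. Then $x$ and $z$ are independent given $W$. Define
\begin{align}
p_j=\text{law of }x_j\text{ given }(W,x_{<j}),\qquad q_j=\text{law of }z_j\text{ given }(W,z_{>j}).
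\end{align}
Note that $p_j$ does not depend on $K$.

\begin{lemma}\label{lem:single}
Suppose that the schemes achieve $(\rho,r)$. Along a subsequence, the law of $(p_j,q_j)$, with $j$ uniform on $[d]$, converges weakly to that of a $\rho$-admissible pair $(p,q)$ with $\E\KL(q\|P_Y)\le r$.
\end{lemma}

\begin{proof}
A convergent subsequence exists by compactness. Clearly $\E\,p_j=P_X$. The chain rule and the independence of the samples give
\begin{align}
\sum_j\E\KL(p_j\|P_X)=I(x;T),\qquad
\sum_j\E\KL(q_j\|P_Y)=\frac1M\sum_iI(y_i;T)\le\frac{I(\cD;T)}M.
\end{align}
Both divergences are continuous, so \eqref{eq:ext} gives the two rate bounds in the limit. For continuous $f$ with $|f|\le1$, and $b\in\cY$,
\begin{align}
\E\big[f(p_j)(q_j(b)-P_Y(b))\big]
&=\E\big[f(p_j)(\mathbf 1[z_j=b]-P_Y(b))\big]\\
&=\E\Big[f(p_j)\,\frac1M\sum_i\big(\mathbf 1[y_{ij}=b]-P_Y(b)\big)\Big].
\end{align}
The first equality uses the independence of $x$ and $z$ given $W$. The second averages over $K$. By the Cauchy--Schwarz inequality, the last expression is at most $M^{-1/2}$ in absolute value. Hence $\E[q|p]=P_Y$ in the limit.
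\end{proof}

\subsection{Enforcing Decodability}
From now on, we work along the subsequence of Lemma~\ref{lem:single}, with limit $(p,q)$.

\begin{lemma}\label{lem:plant}
If $\beta>0$ and $P_e\le M^{-\beta+o(1)}$, then $\E J(p,q)\le1/(1+\beta)$.
\end{lemma}

The proof is in Appendix~\ref{app:plant}. It uses Lemma~\ref{lem:coupling} to raise the score of $z$ above the typical winning score $t$, at a likelihood ratio of about $M^{1/\E J}$ or less.

\paragraph{Converse of Theorem~\ref{thm:error}:} By Lemmas~\ref{lem:single} and~\ref{lem:plant}, the pair $(p,q)$ is feasible in \eqref{eq:rbeta}. Thus $r\ge r_\beta(\rho)$.

\paragraph{Converse of Theorem~\ref{thm:exact}:} Lemma~\ref{lem:plant} applies for every $\beta$, so $J(p,q)=0$ almost surely. Let $A$ be the support of $p$. By \eqref{eq:J2}, the support of $q$ lies in a single $A$-equivalence class. Draw $X\sim p$ and $Y\sim q$. Then $X\in A$ and $I(X;A)\le I(X;p)\le\rho$. Given $p$, the symbol $Y$ has law $P_Y$, and $q$ determines its class. Therefore
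\begin{align}
r\ge\E\KL(q\|P_Y)=I(Y;q|p)\ge\E\,h(A)\ge r^*(\rho).
\end{align}

\paragraph{Converse of Theorem~\ref{thm:approx}:} Let $P$ be the actual law of $(W,x,z)$. Apply Lemma~\ref{lem:coupling} given $W$, using couplings that attain $\OT$. The inequality $C\dist(x,z)\ge\dist(x,y_{\hat\theta})$ holds $P$-almost surely, and hence $Q$-almost surely. Its right side is a function of $(W,x)$, so it has the same mean under both laws. By part (c) of the lemma,
\begin{align}
C\sum_j\E_P\OT(p_j,q_j)=C\,\E_Q\dist(x,z)\ge\E_P\min_i\dist(x,y_i)\ge\bar c\,d-O(\sqrt{d\ln M}).
\end{align}
The last step is the usual bound on a maximum of $M$ sub-Gaussian variables. Dividing by $d$ gives $\E\OT(p,q)\ge\bar c/C$, and so $r\ge\tilde r_C(\rho)$.

\section{Correlated Features and Samples}\label{sec:free}
The coupling does not need i.i.d.\ data. The next bound is useful whenever the nearest sample is not much closer than an average sample, as measured by
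\begin{align}
\Gamma=\E\Big[\frac1M\sum_i\dist(x,y_i)-\min_i\dist(x,y_i)\Big].
\end{align}

\begin{theorem}\label{thm:free}
Let all features lie in $[0:R]$, and let $c(a,b)=(a-b)^2$. Let $x$ be independent of $\cD$, with otherwise arbitrary laws. For all $d$ and $M$, every scheme with $P_e=0$ satisfies
\begin{align}
H(x|\Pi)+\frac{H(\cD|\Pi)}M\le\Big(1+\frac1M\Big)d\ln(R+1)+2\ln M+6d\Big(\frac{R^2\Gamma}{2d}\Big)^{1/4}.
\end{align}
\end{theorem}

Thus, for fixed $R$, under \eqref{eq:regime} and $\Gamma=o(d)$, the user and an average sample together retain at most one vector's worth of uncertainty, up to $o(d)$.

\begin{proof}
Use the definitions of Section~\ref{sec:reduce}, which need only the independence of $x$ and $\cD$. Let $\bar p,\bar q$ denote means. Apply Lemma~\ref{lem:coupling} given $W$, with $k_{p,q}(a,b)=1+(a-\bar p)(b-\bar q)/R^2\ge0$. By part (c),
\begin{align}
\E_Q\dist(x,z)=\E_P\dist(x,z)-\frac2{R^2}\sum_j\E_P[\Var(p_j)\Var(q_j)].
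\end{align}
As in the converse of Theorem~\ref{thm:approx}, the left side is at least $\E_P\min_i\dist(x,y_i)$. Hence
\begin{align}\label{eq:varvar}
\sum_j\E[\Var(p_j)\Var(q_j)]\le R^2\Gamma/2.
\end{align}

An integer random variable $\zeta$ of variance $v>0$ has $H(\zeta)\le6\sqrt v$. Indeed, let $n_0$ be an integer nearest to its mean. Then $|\zeta-n_0|\le2|\zeta-\E\zeta|$, so $\E|\zeta-n_0|\le\E(\zeta-n_0)^2\le4v$. Comparing with the distribution proportional to $e^{-u|n-n_0|}$ gives $H(\zeta)\le4vu+2/u$, and we take $u=(2v)^{-1/2}$. The bound is trivial if $v=0$.

Apply this to whichever of $p_j,q_j$ has the smaller variance, to get
\begin{align}
H(p_j)+H(q_j)\le\ln(R+1)+6\big(\Var(p_j)\Var(q_j)\big)^{1/4}.
\end{align}
Summed over $j$, the left side has mean $H(x|T)+H(z|W)\ge H(x|T)+H(\cD|T)/M$. Jensen's inequality, \eqref{eq:varvar} and \eqref{eq:ext} finish the proof.
\end{proof}

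\section{Incorporating User-Actionability}\label{sec:act}
In PCR+ \cite{pcr}, each feature carries a private weight $w\in[L_1]$. This fits our model with $\cX=[0:R]\times[L_1]$, $\cY=[0:R]$ and $c((a,w),b)=w(a-b)^2$. Theorem~\ref{thm:exact} therefore gives the leakage region of PCR+ for i.i.d.\ features and weights.

For two distinct elements of $\cX$, the difference of costs is a nonconstant polynomial in $b$ of degree at most two. If $|A|\ge2$, each $A$-equivalence class thus has at most two elements, and $h(A)\ge H(Y)-\ln2$. For uniform $P_X$ and $\rho\le H(X)$, we obtain
\begin{align}
\Big(1-\frac\rho{H(X)}\Big)\big(H(Y)-\ln2\big)\le r^*(\rho)\le\Big(1-\frac\rho{H(X)}\Big)H(Y).
\end{align}
The lower bound uses \eqref{eq:erase}. For the upper bound, take $A=\{X\}$ with probability $\rho/H(X)$, and $A=\cX$ otherwise. Private weights therefore move the trade-off in \eqref{eq:law} by at most one bit per database entry.

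\section{Conclusion}\label{sec:concl}
We characterized the leakage region of exact PCR with colluding servers, for i.i.d.\ features, $M\to\infty$ and $d\gg\log M$. Interaction beyond one round does not enlarge it. For the squared distance and uniform user features, nothing improves, to first order, on dividing the features into those disclosed by the user and those disclosed for every sample. We also found the region for zero-error approximate retrieval.

For polynomially small error, our characterization is complete only when $d\ge M^{1-o(1)}$. In lower dimensions, we determined when the optimal database leakage rate is zero, but not its value when it is positive. That value, and the regime $d=O(\log M)$, are left open.

\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:plant}}\label{app:plant}
Let $B=\frac1d\sum_jJ(p_j,q_j)$, so that $\E B\to b_0:=\E J(p,q)$. Suppose that $b_0>1/(1+\beta)$. Fix $\eta\in(0,b_0/6)$ so small that
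\begin{align}\label{eq:eta}
\frac{(1+3\eta)^2(u+3\eta)}{(u-3\eta)^2}\le1+\beta-3\eta\qquad\text{for all }u\ge b_0-3\eta.
\end{align}
This is possible because the left side decreases in $u$, and at $u=b_0-3\eta$ it tends to $1/b_0$ as $\eta\to0$. Constants below may depend on $\eta$. We write $P$ for the actual law.

\paragraph{Step 1: Making $B$ predictable.}
Partition the two simplices into finitely many cells, so that $J$ varies by at most $\eta$ on each product of cells. Let $m=\lceil\sqrt{d\ln M}\rceil$, so that $\ln M\ll m\ll d$. Draw $m$ independent uniform positions in $[d]$. Let $W'$ consist of $W$, these positions, and the cells of $p_j$ and $q_j$ at these positions.

Given $W$ and the positions, the cells of the $p_j$ are functions of $x$, and those of the $q_j$ are functions of $z$. Hence $x$ and $z$ are independent given $W'$. Let $\hat B$ be the average of $J$ over the sampled positions, evaluated at fixed representatives of the cells. It is a function of $W'$, and Hoeffding's inequality gives
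\begin{align}\label{eq:sample}
P(|B-\hat B|>2\eta)\le2e^{-\Omega(m)}=M^{-\omega(1)}.
\end{align}
Since $\hat B$ is bounded and $\E\hat B\ge b_0-2\eta-o(1)$, the event $\cG=\{\hat B\ge b_0-3\eta\}$ has probability $\Omega(1)$.

Define $p'_j,q'_j,B'$ like $p_j,q_j,B$, with $W'$ in place of $W$. The chain rule gives $\sum_j\E\KL(p'_j\|p_j)=I(x;W'|W)=O(m)$, and likewise for $q'_j$. By Pinsker's inequality,
\begin{align}\label{eq:close}
\frac1d\sum_j\|p'_j-p_j\|_1\to0,\qquad\frac1d\sum_j\|q'_j-q_j\|_1\to0
\end{align}
in $P$-probability. The first average is a function of $(W',x)$, and the second is a function of $(W',z)$.

\paragraph{Step 2: Planting a correlation.}
Let $\kappa=(1+3\eta)/(\hat B-3\eta)$ on $\cG$, and $\kappa=0$ otherwise. This is a bounded function of $W'$. Put
\begin{align}
\xi_j=s_{p'_j,q'_j}(x_j,z_j),\qquad L=\prod_j(1+\kappa\lambda\xi_j),\qquad dQ=L\,dP.
\end{align}
The factors are eventually positive, since $\lambda\to0$. By Lemma~\ref{lem:coupling} applied given $W'$, both $(W',x)$ and $(W',z)$ have the same laws under $Q$ as under $P$.

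Averaging over $x_d,\ldots,x_1$ gives $\E_PL^2\le(1+O(\lambda^2))^d=M^{O(1)}$. By the Cauchy--Schwarz inequality, every event $F$ satisfies
\begin{align}\label{eq:transfer}
Q(F)\le M^{O(1)}\sqrt{P(F)}.
\end{align}
The function $J$ is Lipschitz. Therefore \eqref{eq:sample}, \eqref{eq:close} and \eqref{eq:transfer} show that
\begin{align}\label{eq:Bprime}
|B'-\hat B|\le3\eta\quad\text{with probability }1-o(1),\text{ under both }P\text{ and }Q.
\end{align}

\paragraph{Step 3: The planted sample has a high score.}
Write $S=S(x,z)$. Under $P$, this is a sum of $d$ i.i.d.\ bounded centered terms of variance one, so $|\E_P[S\mathbf 1_{\cG}]|\le\sqrt d=o(t)$. By Lemma~\ref{lem:coupling}(c), \eqref{eq:J1} and \eqref{eq:Bprime},
\begin{align}
\E_Q[S\mathbf 1_{\cG}]=\E_P[S\mathbf 1_{\cG}]+t\,\E_P[\kappa B'\mathbf 1_{\cG}]\ge(1+3\eta)\,t\,P(\cG)-o(t).
\end{align}
Hoeffding's inequality and \eqref{eq:transfer} give $Q(|S|\ge ut)\le M^{O(1)-\Omega(u^2)}$ for all $u>0$. For a large enough constant $u_0$, values with $|S|>u_0t$ thus contribute $o(t)$ to the mean. Since $Q(\cG)=P(\cG)$,
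\begin{align}
\E_Q[S\mathbf 1_{\cG}]\le(1+2\eta)\,t\,P(\cG)+u_0t\,Q\big(\cG,\ S\ge(1+2\eta)t\big)+o(t).
\end{align}
Comparing the two bounds gives
\begin{align}\label{eq:high}
Q\big(\cG,\ S\ge(1+2\eta)t\big)=\Omega(1).
\end{align}

\paragraph{Step 4: The likelihood ratio is small.}
Let $v_j=\sum_ap'_j(a)s_{p'_j,q'_j}(a,z_j)^2$. Under $P$, given $(W',z)$, the terms $\xi_j^2-v_j$ are bounded martingale differences in increasing order of $j$. Given $(W',x)$, the terms $v_j-J(p'_j,q'_j)$ are bounded martingale differences in decreasing order of $j$. By Azuma's inequality, each of the two sums exceeds $\delta d$ in absolute value with $P$-probability $e^{-\Omega(d)}$, for any fixed $\delta>0$. By \eqref{eq:transfer}, both $\sum_j\xi_j^2$ and $\sum_jv_j$ equal $dB'+o(d)$ in $Q$-probability.

By Lemma~\ref{lem:coupling}(b), $\E_Q[\xi_j|W',z,x_{<j}]=\kappa\lambda v_j$. Hence $\sum_j(\xi_j-\kappa\lambda v_j)$ has second moment $O(d)$ under $Q$. Both $\lambda\sqrt d$ and $\lambda^3d$ are $o(\ln M)$. Therefore, in $Q$-probability,
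\begin{align}
\ln L=\kappa\lambda\sum_j\xi_j-\frac{\kappa^2\lambda^2}2\sum_j\xi_j^2+O(\lambda^3d)=\big(\kappa^2B'+o(1)\big)\ln M.
\end{align}
With \eqref{eq:eta} and \eqref{eq:Bprime}, this gives
\begin{align}\label{eq:cheap}
Q\big(L\le M^{1+\beta-2\eta}\big)\to1.
\end{align}

\paragraph{Step 5: Counting errors.}
Call $x$ typical if $\sum_j\E_Ys(x_j,Y)^2\le(1+\eta)d$, which holds with probability $1-o(1)$. Let $\nu$ be the number of indices $i$ with $S(x,y_i)\ge(1+\eta)t$. Under $P$, given a typical $x$, the variable $\nu$ is binomial. By Lemma~\ref{lem:md}, its mean is at most $M^{-\eta+o(1)}$. Thus the event
\begin{align}
F_0=\{x\text{ is typical},\ S(x,y_{\hat\theta})<(1+\eta)t\}
\end{align}
has $P(F_0)\to1$. It depends only on $(W',x)$, so $Q(F_0)\to1$ as well. Let $F=F_0\cap\{S(x,y_K)\ge(1+2\eta)t\}$. By \eqref{eq:high} and \eqref{eq:cheap},
\begin{align}\label{eq:lower}
M\,P(F)\ge M\cdot\frac{Q(F,\ L\le M^{1+\beta-2\eta})}{M^{1+\beta-2\eta}}=\Omega(M^{-\beta+2\eta}).
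\end{align}

On $F$, the scheme errs, and the uniform index $K$ is among those counted by $\nu$. Fix an integer $k$ with $(k+1)\eta>\beta$. We have $\nu\le k+\nu(\nu-1)\cdots(\nu-k)$. The $(k+1)$th factorial moment of a binomial variable is at most the $(k+1)$th power of its mean. Therefore
\begin{align}
M\,P(F)\le\E_P\big[\nu\,\mathbf 1[\text{error, }x\text{ typical}]\big]\le kP_e+M^{-(k+1)\eta+o(1)}\le M^{-\beta+o(1)}.
\end{align}
This contradicts \eqref{eq:lower}. \qed

\begin{thebibliography}{99}
\bibitem{pcr} S.~Meel, M.~Nomeir, P.~Dissanayake, S.~Dutta, and S.~Ulukus. What if, but privately: Private counterfactual retrieval. arXiv:2508.03681, 2025.
\bibitem{cgks} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan. Private information retrieval. \emph{J. ACM}, 1998.
\bibitem{gikm} Y.~Gertner, Y.~Ishai, E.~Kushilevitz, and T.~Malkin. Protecting data privacy in private information retrieval schemes. \emph{J. Comput. Syst. Sci.}, 2000.
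\bibitem{bpp} M.~Ball, V.~Podolskii, and M.~Prior. Quasipolynomial-size private simultaneous messages, improved PIR and LDC. arXiv:2612.15483, 2026.
\bibitem{wpir} H.-Y.~Lin, S.~Kumar, E.~Rosnes, A.~Graell i Amat, and E.~Yaakobi. The capacity of single-server weakly-private information retrieval. \emph{IEEE J. Sel. Areas Inf. Theory}, 2021.
\bibitem{mnsw} P.~B.~Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson. On data structures and asymmetric communication complexity. \emph{J. Comput. Syst. Sci.}, 1998.
\bibitem{bor} A.~Borodin, R.~Ostrovsky, and Y.~Rabani. Lower bounds for high dimensional nearest neighbor search and related problems. In \emph{STOC}, 1999.
\bibitem{br} O.~Barkol and Y.~Rabani. Tighter lower bounds for nearest neighbor search and related problems in the cell probe model. \emph{J. Comput. Syst. Sci.}, 2002.
\bibitem{liu} D.~Liu. A strong lower bound for approximate nearest neighbor searching. \emph{Inf. Process. Lett.}, 2004.
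\bibitem{patrascu} M.~P\u{a}tra\c{s}cu. Unifying the landscape of cell-probe lower bounds. \emph{SIAM J. Comput.}, 2011.
\bibitem{herold} M.~G.~Herold, D.~Nanongkai, J.~Spoerhase, N.~Varma, and Z.~Wu. Sublinear data structures for nearest neighbor in ultra high dimensions. arXiv:2503.03079, 2025.
\bibitem{aep} R.~Ahlswede, A.~El Gamal, and K.~F.~Pang. A two-family extremal problem in Hamming space. \emph{Discrete Math.}, 1984.
\bibitem{ry} A.~Rao and A.~Yehudayoff. Anti-concentration and the exact Gap-Hamming problem. arXiv:2201.01374, 2022.
\bibitem{ayz} R.~Ahlswede, E.-H.~Yang, and Z.~Zhang. Identification via compressed data. \emph{IEEE Trans. Inf. Theory}, 1997.
\bibitem{icw} A.~Ingber, T.~Courtade, and T.~Weissman. Compression for quadratic similarity queries. \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem{op} O.~Ordentlich and Y.~Polyanskiy. Optimal quantization for matrix multiplication. arXiv:2410.13780, 2024.
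\bibitem{maishwar} N.~Ma and P.~Ishwar. The infinite-message limit of two-terminal interactive source coding. arXiv:0908.3512, 2009.
\bibitem{ck} I.~Csisz\'ar and J.~K\"orner. Broadcast channels with confidential messages. \emph{IEEE Trans. Inf. Theory}, 1978.
\bibitem{cr} A.~Chakrabarti and O.~Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. \emph{SIAM J. Comput.}, 2012.
\bibitem{or} A.~Orlitsky and J.~R.~Roche. Coding for computing. \emph{IEEE Trans. Inf. Theory}, 2001.
\bibitem{stout} W.~F.~Stout. \emph{Almost Sure Convergence}. Academic Press, 1974.
\end{thebibliography}

\end{document}
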